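# Denoising simultaneously structured models: Limitations of nuclear norm lifting

Claude

*Autonomous unpublished manuscript*

***Abstract*— The $\ell_1$, $\ell_{1,2}$ and nuclear norms, their weighted sums, and the usual Hankel and tensor penalties all have the form $\|\mathcal L(\mathbf x)\|_\star$ for a linear map $\mathcal L$ into matrices. We ask how well the best such lifting can denoise a signal that is both sparse and low rank, with no restriction on the size of $\mathcal L(\mathbf x)$. For $n\times n$ matrices of rank $r$ supported on a $k\times k$ submatrix, we show that the optimal worst case mean squared error (MSE) has exact order $k^2\log(1+rn/k^2)$, although the model has only about $rk$ degrees of freedom. A sum of the $\ell_1$ and nuclear norms attains this order, so no lifting improves on it by more than a constant factor.**

**The lower bound extends to traces of convex functions of affine liftings. We also find the exact order for sparse low rank tensors. Without sparsity, square reshaping is optimal among all liftings. With sparsity and an odd number of modes, an explicit lifting can gain a polynomial factor by using both structures.**

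***Index Terms*— simultaneously structured, nuclear norm, lifting, denoising, noncommutative Khintchine inequality**

## I. Introduction

Consider estimating a structured signal $\mathbf x_0$ from a noisy copy $\mathbf y=\mathbf x_0+\mathbf z$ by the convex program

$$\hat{\mathbf x}(\mathbf y)=\arg\min_{\mathbf x}\ \tfrac12\|\mathbf y-\mathbf x\|_2^2+f(\mathbf x).\tag{I.1}$$

When $\mathbf x_0$ is a sparse and low rank matrix, the customary penalty $f$ adds one norm for each structure. Oymak, Jalali, Fazel and Hassibi [1] showed that this is far from optimal. For rank one $n\times n$ matrices supported on a $k\times k$ submatrix, the error can be of order at least $\min\{k^2,n\}$, while the signal has $2k-1$ degrees of freedom. Related bounds for compressed measurements appear in [2], [3], [4].

The penalties in [1] share one form. The $\ell_1$ norm of a vector is the nuclear norm of the diagonal matrix that carries it. The $\ell_{1,2}$ norm is the nuclear norm of a block diagonal matrix whose blocks are the columns. Sums of such penalties are again obtained by placing blocks along a diagonal. Thus each is the nuclear norm of a *linear lifting* $\mathcal L(\mathbf x)$. So are the Hankel penalty of system identification [5], the trace Lasso [6] and the nuclear norms of tensor unfoldings [3]. Richard, Bach and Vert [7] used this viewpoint to propose a new lifting designed for sparse low rank matrices.

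This leaves a great deal of freedom, since $\mathcal L$ may mix the entries arbitrarily and produce matrices of any size. We therefore ask: *what is the smallest MSE that any lifting can achieve?* To our knowledge, earlier work has only evaluated particular liftings and their combinations. We answer the question up to constants.

- In Section III, we reduce lower bounds for abstract models to a comparison between the values of a lifted norm on signals and on noise. We also develop a tool for this comparison that does not depend on the size of the lifting.
- In Section IV, we prove matching lower and upper bounds for sparse low rank matrices and tensors, for all dimensions, sparsities and ranks. The main result is Corollary 4.4.
- In Section V, we show that the same rates govern recovery from noiseless Gaussian measurements.

Section VI discusses connections and the limits of the results.

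## II. Problem Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. The operator and nuclear norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_\star$. Standard basis vectors are $\mathbf e_i$, and $[n]=\{1,\dots,n\}$. For a tensor $\mathbf C$ of order $K$ and $\alpha\subseteq[K]$, the unfolding $\mathbf C_{(\alpha)}$ has rows indexed by the modes in $\alpha$ and columns indexed by the others. The noise, $\mathbf z$ or $\mathbf Z$, has independent standard normal entries.

### A. Lifted penalties

**Definition 2.1 (Liftings):** A *lifted nuclear norm* on $\mathbb R^N$ is a seminorm $\|\mathcal L(\mathbf x)\|_\star$, where $\mathcal L$ is a linear map into real matrices of any finite size. A *trace penalty* is a finite sum

$$f(\mathbf x)=\sum_\nu\operatorname{tr}\varphi_\nu\big(\mathbf A_\nu+\mathcal L_\nu(\mathbf x)\big),\tag{II.1}$$

where each $\varphi_\nu:\mathbb R\to\mathbb R$ is convex, $\mathbf A_\nu$ is symmetric, and $\mathcal L_\nu$ is a linear map into symmetric matrices.

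Trace penalties are convex. They include all lifted nuclear norms: apply $\varphi(t)=|t|/2$ to the symmetric matrix with off-diagonal blocks $\mathcal L(\mathbf x)$ and $\mathcal L(\mathbf x)^T$. They also include Huber and elastic net variants, and $p$-th powers of Schatten $p$-norms.

### B. The denoising problem

We use the performance measure of [1], which is the worst error over all signal-to-noise ratios.

**Definition 2.2 (MSE risk):** For the program (I.1) and a model $\mathcal M\subseteq\mathbb R^N$, let

$$\eta(f,\mathbf x)=\sup_{\gamma>0}\mathbb E|\hat{\mathbf x}(\gamma\mathbf x+\mathbf z)-\gamma\mathbf x|^2,\qquad
\eta^*(f,\mathcal M)=\sup_{\mathbf x\in\mathcal M}\ \inf_{\lambda>0}\eta(\lambda f,\mathbf x).$$

The overall weight $\lambda$ may be tuned to the signal. The lifting may depend on the model but not on the signal, since otherwise one could simply penalize the distance to the line through $\mathbf x$.

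• **Known results:** For rank one matrices with flat $k$-sparse factors, [1] places the risk of the best sum of the $\ell_1$ and nuclear norms between orders $\min\{k^2,n\}$ and $\min\{k^2\log\frac nk,n\}$. Over all estimators, the minimax risk at rank $r$ is $rk$ up to a logarithmic factor [8]. Convexity alone does not explain the gap, because suitable atomic norms reach order $k\log n$ at rank one [9], [10]. For order $K$ tensors of multilinear rank $r$, the sum of the nuclear norms of the mode unfoldings needs order $rn^{K-1}$ measurements. A better lifting, the square reshaping, needs only $O(r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil})$ [3].

• **In this work**, we determine the order of $\inf_f\eta^*(f,\mathcal M)$ over all lifted nuclear norms and over all trace penalties.

## III. Bounds on MSE

### A. Lower bound on MSE

For a convex $f:\mathbb R^N\to\mathbb R$, let $\mathcal G$ be the set of all its subgradients, at all points, and put

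$$F(\mathbf x)=\sup_{\mathbf g\in\mathcal G}\langle\mathbf g,\mathbf x\rangle=\lim_{t\to\infty}f(t\mathbf x)/t.$$

The two expressions agree by the subgradient inequality. If $f$ is a seminorm, then $F=f$. The next lemma is a form of the familiar tension between bias and noise suppression [1], [2], [11].

**Lemma 3.1:** If $\eta(f,\mathbf x)\le\eta<\infty$, then $F(\mathbf x)\le\sqrt\eta\,|\mathbf x|$ and $\mathbb E\operatorname{dist}(\mathbf z,\mathcal G)^2\le\eta$.

*Proof:* Let $\mathbf h=\hat{\mathbf x}(\gamma\mathbf x+\mathbf z)-\gamma\mathbf x$. Optimality gives $\mathbf z-\mathbf h\in\partial f(\gamma\mathbf x+\mathbf h)$, which proves the second claim. For any $\mathbf g\in\partial f(\mathbf u)$, monotonicity of $\partial f$ gives $\langle\mathbf z-\mathbf h-\mathbf g,\gamma\mathbf x+\mathbf h-\mathbf u\rangle\ge0$. Hence

$$\langle\mathbf g,\mathbf x\rangle\le-\langle\mathbb E\mathbf h,\mathbf x\rangle+\gamma^{-1}\mathbb E\langle\mathbf z-\mathbf h-\mathbf g,\mathbf h-\mathbf u\rangle .$$

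Since $\mathbb E|\mathbf h|^2\le\eta$, letting $\gamma\to\infty$ proves the first claim. ∎

**Theorem 3.2 (General lower bound):** Let $\mathcal M=-\mathcal M$ span $\mathbb R^N$, and let $\mathbf w=\mathbf w(\mathbf z)\in\mathbb R^N$ be a bounded odd function of the noise. Let $\Lambda>0$. Suppose that every lifted nuclear norm $g$ with $g(\mathbf x)\le|\mathbf x|$ on $\mathcal M$ satisfies $\mathbb Eg(\mathbf w)\le\Lambda$. Then every trace penalty $f$ satisfies

$$\sqrt{\eta^*(f,\mathcal M)}\ \ge\ \frac{\mathbb E\langle\mathbf z,\mathbf w\rangle}{\Lambda+(\mathbb E|\mathbf w|^2)^{1/2}}.\tag{III.1}$$

*Proof:* Take a finite $\eta>\eta^*(f,\mathcal M)$. By Lemma 3.1, each $\mathbf x\in\mathcal M$ has a weight $\lambda_{\mathbf x}>0$ with

$$\lambda_{\mathbf x}F(\mathbf x)\le\sqrt\eta\,|\mathbf x|,\qquad\mathbb E\operatorname{dist}(\mathbf z,\lambda_{\mathbf x}\mathcal G)^2\le\eta.\tag{III.2}$$

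From here on we use only (III.2). The sublinear function $F$ is finite on $\mathcal M$, and hence everywhere.

We first show that $\bar F(\mathbf x)=\frac12(F(\mathbf x)+F(-\mathbf x))$ is a lifted nuclear norm. Consider one term of (II.1) with $\mathcal L\ne0$. Put $a_\pm=\lim_{t\to\infty}\varphi(\pm t)/t\in(-\infty,\infty]$. Convexity gives $a_++a_-\ge0$. The eigenvalues of $\mathbf A+t\mathcal L(\mathbf x)$ are within $\|\mathbf A\|$ of those of $t\mathcal L(\mathbf x)$. So this term contributes

$$a_+\operatorname{tr}\mathcal L(\mathbf x)_++a_-\operatorname{tr}\mathcal L(\mathbf x)_-$$

to $F(\mathbf x)$, where $\mathcal L(\mathbf x)_\pm$ are the positive and negative parts and $\infty\cdot0=0$. Finiteness of $F$ forces $a_\pm<\infty$. The contribution to $\bar F$ is then $\frac12(a_++a_-)\|\mathcal L(\mathbf x)\|_\star$, and a sum of such terms is a lifted nuclear norm.

Now $\langle\mathbf z,\mathbf w\rangle\le\lambda_{\mathbf x}F(\mathbf w)+\operatorname{dist}(\mathbf z,\lambda_{\mathbf x}\mathcal G)|\mathbf w|$, and $\mathbf w$ has the same law as $-\mathbf w$. With $\lambda_0=\inf_{\mathbf x}\lambda_{\mathbf x}$, this gives

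$$\mathbb E\langle\mathbf z,\mathbf w\rangle\le\lambda_0\,\mathbb E\bar F(\mathbf w)+\sqrt\eta\,(\mathbb E|\mathbf w|^2)^{1/2}.$$

By (III.2), $\lambda_0\bar F(\mathbf x)\le\sqrt\eta|\mathbf x|$ on $\mathcal M$. The first term on the right is therefore at most $\sqrt\eta\Lambda$. ∎

**Interpretation:** A good penalty must be small on signals and large on vectors that correlate with the noise. To rule out all liftings at once, we must bound the second quantity by the first, uniformly in $\mathcal L$. Section III-C provides the means.

### B. Upper bound on MSE

If $f$ is a seminorm and $\mathbf g\in\partial f(\mathbf x)$, then $\hat{\mathbf x}(\gamma\mathbf x+\mathbf g)=\gamma\mathbf x$. Since $\hat{\mathbf x}$ is nonexpansive,

$$\eta(f,\mathbf x)\le\mathbb E\operatorname{dist}(\mathbf z,\partial f(\mathbf x))^2.\tag{III.3}$$

Equality in fact holds [12]. We will also use the following standard estimate.

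**Lemma 3.3:** For $\mathbf X,\mathbf Y\in\mathbb R^{m\times m}$ and $\lambda\ge0$,

$$\operatorname{dist}(\mathbf Y,\lambda\partial\|\mathbf X\|_\star)\le3\lambda\sqrt{\operatorname{rank}\mathbf X}+\sqrt m\,(\|\mathbf Y\|-\lambda)_+ .$$

*Proof:* Clip the singular values of $\mathbf Y$ at $\lambda$ to obtain $\mathbf Y'$. This moves $\mathbf Y$ by at most the second term. Let $\mathbf X=\mathbf U\boldsymbol\Sigma\mathbf V^T$ be a reduced singular value decomposition, and put $\mathbf Y''=(\mathbf I-\mathbf U\mathbf U^T)\mathbf Y'(\mathbf I-\mathbf V\mathbf V^T)$. Then $\lambda\mathbf U\mathbf V^T+\mathbf Y''\in\lambda\partial\|\mathbf X\|_\star$. Finally, $|\mathbf Y'-\mathbf Y''|^2\le2\lambda^2\operatorname{rank}\mathbf X$ and $|\mathbf U\mathbf V^T|^2=\operatorname{rank}\mathbf X$. ∎

### C. Bounded random matrices with prescribed correlations

The next result is a noncommutative Khintchine inequality [13] in dual form, for products of sparse random variables. Inequalities of this kind are known for products of dense variables [14], [15] and for sums of independent variables [16], [17]. We give a direct proof of the version we need, using the repeated truncation method of Haagerup and Musat [18].

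Fix $p\in(0,1]$. For $a=(i,l)\in[n]\times[r]$, let

$$\xi_a=p^{-1/2}\delta_i\,\varepsilon_a,$$

where the $\delta_i$ are Bernoulli($p$), the $\varepsilon_a$ are uniform signs, and all are independent. Thus $\xi$ is an $n\times r$ matrix with about $pn$ nonzero rows. Take $K$ independent copies, one for each mode. For $\mathbf a=(a_1,\dots,a_K)$, put $\xi_{\mathbf a}=\prod_{\mu}\xi^{(\mu)}_{a_\mu}$. These products are orthonormal.

A *test* $t$ for one mode consists of a side (left or right) and one row of the following table.

| kind | law $\mathbb P_t$ | index set $I_t$ | functions $\chi_a$, $a\in I_t$ | weight $w_t$ |
|---|---|---|---|---|
| global | $\mathbb P$ | $[n]\times[r]$ | $\xi_a$ | $1$ |
| local at $i$ | $\mathbb P(\,\cdot\mid\delta_i=1)$ | $\{i\}\times[r]$ | $\varepsilon_a$ | $p^{-1/2}$ |

For every function $y$ of $\xi$ and every $a\in I_t$,

$$\mathbb E_t[\chi_ay]=w_t\,\mathbb E[\xi_ay].\tag{III.4}$$

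For $a\in I_t$, let $\mathbf E^t_a$ be the column $w_t\mathbf e_a$ if $t$ is a left test, and the row $w_t\mathbf e_a^T$ if $t$ is a right test. For $a\notin I_t$, let $\mathbf E_a^t=0$. Given matrices $\mathbf W_{\mathbf a}$ of a common size, define the norm

$$[\![\mathbf W]\!]=\max_{t_1,\dots,t_K}\Big\|\sum_{\mathbf a}\mathbf E^{t_1}_{a_1}\otimes\cdots\otimes\mathbf E^{t_K}_{a_K}\otimes\mathbf W_{\mathbf a}\Big\|.\tag{III.5}$$

Transposing all the $\mathbf W_{\mathbf a}$ does not change this norm.

**Theorem 3.4:** There is a matrix valued function $\mathbf U$ of $\xi^{(1)},\dots,\xi^{(K)}$ such that $\|\mathbf U\|\le6^K[\![\mathbf W]\!]$ always, and $\mathbb E[\xi_{\mathbf a}\mathbf U]=\mathbf W_{\mathbf a}$ for all $\mathbf a$.

The matrix $\mathbf S=\sum_{\mathbf a}\xi_{\mathbf a}\mathbf W_{\mathbf a}$ has the required correlations, but its norm may be large. The following lemma lets us truncate it. For $\mathbf t=(t_1,\dots,t_K)$, write $\mathbb E_{\mathbf t}$ for expectation under the product of the laws $\mathbb P_{t_\mu}$.

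**Lemma 3.5:** Fix $\mathbf t$ and $\beta\subseteq[K]$. Let $\mathbf v=\sum_{\mathbf b}\big(\prod_{\mu\in\beta}\chi^{(\mu)}_{b_\mu}\big)\mathbf v_{\mathbf b}$, where $\mathbf b$ ranges over $\prod_{\mu\in\beta}I_{t_\mu}$ and the $\mathbf v_{\mathbf b}$ are fixed vectors with $\sum|\mathbf v_{\mathbf b}|^2=1$. Then

$$\mathbb E_{\mathbf t}|\mathbf S\mathbf v|^2\le6^K[\![\mathbf W]\!]^2 .$$

*Proof:* First let $K=1$ and $[\![\mathbf W]\!]=1$. For every vector $\mathbf u$ and every $i$, the left tests give $\sum_b|\mathbf W_b\mathbf u|^2\le|\mathbf u|^2$ and $\sum_l|\mathbf W_{(i,l)}\mathbf u|^2\le p|\mathbf u|^2$. Therefore

$$\sum_b\mathbb E[\xi_b^2\mid\delta_i=1]\,|\mathbf W_b\mathbf u|^2\le2|\mathbf u|^2.\tag{III.6}$$

These bounds settle the case $\beta=\emptyset$, where $\mathbf v$ is constant, for both kinds of test. For $\beta=\{1\}$, write

$$\mathbf S\mathbf v=\sum_{a\in I_t}\xi_a\chi_a\mathbf W_a\mathbf v_a+\sum_{a\in I_t}\sum_{b\ne a}\xi_b\chi_a\mathbf W_b\mathbf v_a .$$

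The first sum does not depend on the signs. The second is a combination of the products $\varepsilon_a\varepsilon_b$, each occurring at most twice. In particular the two sums are orthogonal.

For $a=(i,l)\in I_t$, both kinds of test satisfy $\mathbb E_t[\chi_a^2\xi_b^2]=\mathbb E[\xi_b^2\mid\delta_i=1]$. By (III.6), the second sum has second moment at most $2\cdot2\sum_a|\mathbf v_a|^2=4$.

For the first sum, put $\mathbf y_i=\sum_l\mathbf W_{(i,l)}\mathbf v_{(i,l)}$. The right tests give $|\sum_i\mathbf y_i|\le1$ and $|\mathbf y_i|^2\le p\sum_l|\mathbf v_{(i,l)}|^2$. If $t$ is local at $i$, the first sum equals $p^{-1/2}\mathbf y_i$ and has norm at most $1$. If $t$ is global, it equals $\sum_i\delta_i\mathbf y_i/p$, with second moment

$$\Big|\sum_i\mathbf y_i\Big|^2+\frac{1-p}p\sum_i|\mathbf y_i|^2\le2 .$$

The total is at most $6$.

To pass to general $K$, restate this result as follows. Let $\mathbf T_a$ be the linear map that sends scalars $(v_b)_{b\in I_t}$ to $\xi_a\sum_b\chi_bv_b\in L^2(\mathbb P_t)$. When $\beta=\emptyset$, let it send a scalar $v$ to $\xi_av$. We have shown that, for matrices $\mathbf W_a$ of any size,

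$$\Big\|\sum_a\mathbf T_a\otimes\mathbf W_a\Big\|\le\sqrt6\,\max_{t'}\Big\|\sum_a\mathbf E^{t'}_a\otimes\mathbf W_a\Big\|.\tag{III.7}$$

With $K$ modes, the map $(\mathbf v_{\mathbf b})\mapsto\mathbf S\mathbf v$ is $\sum_{\mathbf a}\mathbf T^{(1)}_{a_1}\otimes\cdots\otimes\mathbf T^{(K)}_{a_K}\otimes\mathbf W_{\mathbf a}$. Apply (III.7) to one mode at a time, absorbing the other factors into the coefficient matrices. ∎

*Proof of Theorem 3.4:* Assume $[\![\mathbf W]\!]=1$ and set $\tau=6^K/2$. Let $\mathbf Y$ be obtained from $\mathbf S$ by replacing each singular value $\sigma$ with $(\sigma-\tau)_+$. Then $\|\mathbf S-\mathbf Y\|\le\tau$. Since $(\sigma-\tau)_+\le\sigma^2/(4\tau)$, the Cauchy–Schwarz inequality in the singular bases gives

$$|\langle\mathbf u,\mathbf Y\mathbf v\rangle|\le\frac{|\mathbf S^T\mathbf u|\,|\mathbf S\mathbf v|}{4\tau}\quad\text{for all }\mathbf u,\mathbf v.\tag{III.8}$$

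Put $\mathbf W'_{\mathbf a}=\mathbb E[\xi_{\mathbf a}\mathbf Y]$. Fix $\mathbf t$, and let $\alpha$ be its set of left modes. Evaluate the corresponding matrix in (III.5), formed from $\mathbf W'$, between two unit vectors. By (III.4), applied in each mode, the result is $\mathbb E_{\mathbf t}\langle\mathbf u,\mathbf Y\mathbf v\rangle$. Here $\mathbf u$ and $\mathbf v$ are random vectors as in Lemma 3.5, with $\beta=\alpha$ and $\beta=[K]\setminus\alpha$ respectively, whose coefficients are the blocks of the two unit vectors.

By (III.8) and Lemma 3.5, applied to $\mathbf S^T$ and $\mathbf S$, this expectation is at most $6^K/(4\tau)=1/2$. Hence

$$\mathbf W_{\mathbf a}=\mathbb E[\xi_{\mathbf a}(\mathbf S-\mathbf Y)]+\mathbf W'_{\mathbf a},\qquad[\![\mathbf W']\!]\le\tfrac12 .$$

Repeat the construction with $\mathbf W'$, and so on. The remainders tend to zero, and the truncated matrices add up to a matrix $\mathbf U$ with $\|\mathbf U\|\le\tau(1+\frac12+\frac14+\cdots)=6^K$. ∎

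## IV. MSE of Simultaneously Sparse and Low Rank Arrays

We treat matrices and tensors together.

**Definition 4.1 (S&L arrays):** Let $K\ge2$, $1\le r\le k\le n$ and $N=n^K$. The model $\mathcal M$ consists of the tensors in $(\mathbb R^n)^{\otimes K}$ that vanish outside some product of $K$ index sets of size $k$ and have rank at most $r$. We allow either notion of rank, and attach numbers $R_j$ to each.

- *Multilinear rank:* every single mode unfolding has rank at most $r$. Set $R_j=r^j$.
- *CP rank:* the tensor is a sum of at most $r$ rank one tensors. Set $R_0=1$ and $R_j=r$ for $j\ge1$.

For $K=2$, both are the matrices of rank at most $r$ supported on a $k\times k$ submatrix. In general, an unfolding with $j$ row modes has rank at most $R_j$, and this remains true after some indices are fixed. Define

$$s=k^K,\qquad\rho=\min_{1\le j\le K/2}k^{K-2j}R_j\,n^j,\qquad\psi=s\log\Big(1+\frac\rho s\Big),\qquad q=\frac s{s+\rho}.\tag{IV.1}$$

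We will show that $\psi$ is the optimal risk. Note that $\rho\le N$. Also,

$$k^dR_j\,n^{j'}\ge\rho\quad\text{whenever }d+j+j'=K,\ \ d\ge0,\ \ 0\le j\le j',\ \ j'\ge1.\tag{IV.2}$$

For $j\ge1$, replace $j'-j$ factors of $n$ by $k$. For $j=0$, the left side is at least $k^{K-1}n\ge k^{K-2}rn$.

### A. Lower bound on S&L MSE

**Lemma 4.1 (Comparison):** Let $\mathbf H\in(\mathbb R^n)^{\otimes K}$ have independent entries, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. If $\|\mathcal L(\mathbf X)\|_\star\le|\mathbf X|$ for all $\mathbf X\in\mathcal M$, then

$$\mathbb E\|\mathcal L(\mathbf H)\|_\star\le3\cdot17^K\,N\sqrt{q/\rho}.$$

*Proof:* We build a random signal, and then transfer to it the matrix that certifies the nuclear norm of $\mathcal L(\mathbf H)$.

*Step 1: a core tensor.* There is a tensor $\mathbf C\in(\mathbb R^r)^{\otimes K}$ of rank at most $r$, with $|\mathbf C|=1$ and

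$$\|\mathbf C_{(\alpha)}\|\le3\cdot2^K R_{j(\alpha)}^{-1/2}\quad\text{for all }\alpha\subseteq[K],\qquad j(\alpha)=\min\{|\alpha|,K-|\alpha|\}.\tag{IV.3}$$

For CP rank, take $\mathbf C=r^{-1/2}\sum_l\mathbf e_l^{\otimes K}$. For multilinear rank, take independent uniform entries $\pm r^{-K/2}$. By comparison with a Gaussian matrix, an $m_1\times m_2$ sign matrix has expected norm at most $\sqrt{\pi/2}(\sqrt{m_1}+\sqrt{m_2})$. Thus $\mathbb E\sum_\alpha r^{j(\alpha)/2}\|\mathbf C_{(\alpha)}\|\le3\cdot2^K$, and some realization satisfies (IV.3).

*Step 2: a random signal.* Use the variables of Section III-C with $p=k/n$. Write $\mathbf a=(\mathbf i,\mathbf l)$ with $\mathbf i\in[n]^K$ and $\mathbf l\in[r]^K$, and set

$$X_{\mathbf i}=\sum_{\mathbf l}C_{\mathbf l}\,\xi_{(\mathbf i,\mathbf l)} .$$

Then $\mathbf X$ has rank at most $r$, and $\mathbb E|\mathbf X|^2=N$. Its support lies in a product of sets whose sizes $k_1,\dots,k_K$ are independent with mean $k$.

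Cut each of these sets into pieces of size at most $k$. This writes $\mathbf X$ as a sum of $J=\prod_\mu\lceil k_\mu/k\rceil$ elements of $\mathcal M$ with disjoint supports, and $\mathbb EJ\le2^K$. Consequently

$$\mathbb E\|\mathcal L(\mathbf X)\|_\star\le\mathbb E\big[\sqrt J\,|\mathbf X|\big]\le2^{K/2}\sqrt N.\tag{IV.4}$$

*Step 3: the transfer.* Choose $\mathbf V=\mathbf V(\mathbf H)$ with $\|\mathbf V\|\le1$ and $\langle\mathcal L(\mathbf H),\mathbf V\rangle=\|\mathcal L(\mathbf H)\|_\star$. Define

$$\mathbf G_{\mathbf i}=\mathbb E[H_{\mathbf i}\mathbf V],\qquad\mathbf W_{(\mathbf i,\mathbf l)}=C_{\mathbf l}\mathbf G_{\mathbf i},$$

and let $\mathbf U$ be given by Theorem 3.4. Since $|\mathbf C|=1$,

$$\mathbb E\langle\mathcal L(\mathbf X),\mathbf U\rangle=\sum_{\mathbf i,\mathbf l}C_{\mathbf l}^2\langle\mathcal L(\mathbf e_{\mathbf i}),\mathbf G_{\mathbf i}\rangle=\mathbb E\|\mathcal L(\mathbf H)\|_\star .$$

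With (IV.4), this gives

$$\mathbb E\|\mathcal L(\mathbf H)\|_\star\le6^K2^{K/2}\sqrt N\,[\![\mathbf W]\!].\tag{IV.5}$$

*Step 4: the size of $\mathbf W$.* Fix a test for each mode. Let $d$ of them be local, and let $\alpha$ be the set of left modes. Let $A$ and $B$ be the sets of global left and global right modes. Up to permutations and zero rows and columns, the matrix in (III.5) is

$$p^{-d/2}\,\mathbf C_{(\alpha)}\otimes\boldsymbol\Gamma .$$

Here $\boldsymbol\Gamma$ has blocks $\mathbf G_{\mathbf i}$. The local indices are fixed by the tests, the indices in $A$ label the block rows, and those in $B$ label the block columns.

If $d=K$, there is a single block, of norm at most $\mathbb E|H_{\mathbf i}|=q$. Since $q\le s/\rho$, the whole matrix has norm at most $q\sqrt{N/s}\le\sqrt{qN/\rho}$.

If $d<K$, let $j\le j'$ be the sizes of $A$ and $B$ in increasing order. Let $\mathbf H'$ be the slice of $\mathbf H$ at the fixed indices, unfolded with row modes $A$ and column modes $B$. Its rank is at most $n^j$. Given unit vectors $\mathbf u,\mathbf v$, arrange their blocks as the columns of matrices $\mathbf P,\mathbf Q$, so that $|\mathbf P|=|\mathbf Q|=1$. Then

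$$\langle\mathbf u,\boldsymbol\Gamma\mathbf v\rangle=\mathbb E\langle\mathbf V,\mathbf P\mathbf H'\mathbf Q^T\rangle\le\mathbb E\|\mathbf P\mathbf H'\mathbf Q^T\|_\star\le n^{j/2}\big(\mathbb E|\mathbf P\mathbf H'\mathbf Q^T|^2\big)^{1/2}=\sqrt{qn^j}.$$

Since $A\subseteq\alpha$ and $B\cap\alpha=\emptyset$, we have $j(\alpha)\ge j$. By (IV.3) and (IV.2), the whole matrix has norm at most

$$3\cdot2^K\Big(\frac{q\,n^{d+j}}{k^dR_j}\Big)^{1/2}=3\cdot2^K\Big(\frac{qN}{k^dR_jn^{j'}}\Big)^{1/2}\le3\cdot2^K\sqrt{qN/\rho}.$$

This bounds $[\![\mathbf W]\!]$. Substitute into (IV.5) and use $12\sqrt2<17$. ∎

**Theorem 4.2 (S&L lower bound):** Every trace penalty $f$, and in particular every lifted nuclear norm, satisfies

$$\eta^*(f,\mathcal M)\ge\frac{\psi}{96\cdot17^{2K}} .$$

*Proof:* Let $\zeta$ be a standard normal variable, and choose $\theta$ with $\mathbb P(|\zeta|>\theta)=q$. Put $H_{\mathbf i}=\operatorname{sgn}(Z_{\mathbf i})\mathbf 1\{|Z_{\mathbf i}|>\theta\}$ and $\kappa=\mathbb E[\,|\zeta|\mid|\zeta|>\theta]$. Then

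$$\mathbb E\langle\mathbf Z,\mathbf H\rangle=Nq\kappa,\qquad(\mathbb E|\mathbf H|^2)^{1/2}=\sqrt{Nq}\le N\sqrt{q/\rho}.$$

Theorem 3.2 with $\mathbf w=\mathbf H$, together with Lemma 4.1, gives $\eta^*(f,\mathcal M)\ge q\rho\kappa^2/(16\cdot17^{2K})$.

Integrating the normal density over $[\theta,\theta+1]$ shows that $q\ge e^{-\theta^2-2}$. Also $\kappa^2\ge\max\{\theta^2,2/\pi\}$. Hence $6\kappa^2\ge\theta^2+3\ge1+\log(1/q)$. With $u=\rho/s$,

$$6q\rho\kappa^2\ge s\,\frac{u+u\log(1+u)}{1+u}\ge s\log(1+u)=\psi,$$

where we used $u\ge\log(1+u)$. ∎

### B. Upper bound on S&L MSE

Let $j$ attain the minimum in (IV.1), and put $d=K-2j$ and $m=n^j$. For $\mathbf i\in[n]^d$, fix the first $d$ indices of $\mathbf X$ at $\mathbf i$ and unfold the rest into an $m\times m$ matrix $\mathbf X_{[\mathbf i]}$. Consider the lifted nuclear norm

$$f_0(\mathbf X)=\lambda_1\|\mathbf X\|_1+\lambda_\star\sum_{\mathbf i\in[n]^d}\|\mathbf X_{[\mathbf i]}\|_\star.\tag{IV.6}$$

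For matrices, this is the sum of the $\ell_1$ and nuclear norms.

**Lemma 4.3:** There are weights $\lambda_1,\lambda_\star$, depending only on the model, such that $\eta(f_0,\mathbf X)\le c_1K\psi$ for all $\mathbf X\in\mathcal M$. Here $c_1$ is an absolute constant.

*Proof:* Take $\lambda_1=2\sqrt{\log(1/q)}$, and let $\mathbf Y$ be the entrywise soft thresholding of $\mathbf Z$ at $\lambda_1$. For $b=2,4$, shifting the normal density gives

$$\mathbb E(|\zeta|-\lambda_1)_+^b\le e^{-\lambda_1^2/2}\,\mathbb E|\zeta|^b=q^2\,\mathbb E|\zeta|^b .$$

Latała's theorem [19] implies that an $m\times m$ matrix with i.i.d. centered entries of fourth moment $M_4$ has expected norm $O(\sqrt m\,M_4^{1/4})$. Hence $\mathbb E\|\mathbf Y_{[\mathbf i]}\|\le c_0\sqrt{qm}$ for an absolute constant $c_0$.

Set $\lambda_\star=c_0\sqrt{qm}+\sqrt{2\log N}$. Since $\|\mathbf Y_{[\mathbf i]}\|$ is a $1$-Lipschitz function of $\mathbf Z$, Gaussian concentration gives $\mathbb E(\|\mathbf Y_{[\mathbf i]}\|-\lambda_\star)_+^2\le2/N$.

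The tensor equal to $\lambda_1\operatorname{sgn}(\mathbf X)$ on the support of $\mathbf X$, and to $\mathbf Z-\mathbf Y$ elsewhere, lies in $\lambda_1\partial\|\mathbf X\|_1$. It is within $2\lambda_1\sqrt s$ of $\mathbf Z-\mathbf Y$. To approximate $\mathbf Y$, apply Lemma 3.3 to each slice. At most $k^d$ slices of $\mathbf X$ are nonzero, each of rank at most $R_j$, and $n^dm\le N$. So (III.3) gives

$$\sqrt{\eta(f_0,\mathbf X)}\le2\lambda_1\sqrt s+3\lambda_\star\sqrt{k^dR_j}+\sqrt2 .$$

We have $\lambda_1^2s=4\psi$ and $qm\,k^dR_j=q\rho\le\psi$. Finally, $x\log(1+\rho/x)$ increases with $x$, and $s\ge k^dR_j$. Thus $\psi\ge k^dR_j\log(1+m)$, which shows that $k^dR_j\log N\le K\psi$ and $\psi\ge\log2$. ∎

### C. Combining the bounds

**Corollary 4.4 (Optimal lifting):** For all $K\ge2$ and $1\le r\le k\le n$, and for either notion of rank,

$$\frac\psi{96\cdot17^{2K}}\ \le\ \inf_f\eta^*(f,\mathcal M)\ \le\ c_1K\psi.\tag{IV.7}$$

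The infimum may be taken over all lifted nuclear norms or over all trace penalties. The penalty (IV.6) achieves the upper bound.

Three cases are worth stating separately.

**(a) Matrices.** For $K=2$ we have $\rho=rn$, and the optimal risk has order

$$k^2\log\Big(1+\frac{rn}{k^2}\Big)$$

with absolute constants. The sum of the $\ell_1$ and nuclear norms studied in [1] is therefore optimal among all liftings. For $r=1$ and $k=\sqrt n$, every lifting has risk of order at least $n$, whereas the minimax risk is $\sqrt n$ up to a logarithm.

**(b) Tensors without sparsity.** For $k=n$ we have $\rho\le s$, so $\psi$ has the order of $\rho$. This is $r^{\lfloor K/2\rfloor}n^{\lceil K/2\rceil}$ for multilinear rank and $rn^{\lceil K/2\rceil}$ for CP rank. The square reshaping of [3] is thus optimal among all liftings, including for odd $K$. For rank one tensors of order three, no lifting improves on order $n^2$.

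**(c) Sparse tensors of odd order.** Here a lifting can use both structures. Take $K=3$, $r=1$ and $k=n^{2/3}$. The $\ell_1$ norm and the nuclear norm of any unfolding each have worst case risk of order at least $n^2$. The penalty (IV.6), which adds the nuclear norms of the slices, attains the optimal order $kn=n^{5/3}$.

## V. Recovery from Gaussian measurements

For a seminorm $f$, let $\Delta(f,\mathbf X)=\mathbb E\operatorname{dist}(\mathbf Z,\operatorname{cone}\partial f(\mathbf X))^2$. This is the statistical dimension of the descent cone. It locates the phase transition for recovering $\mathbf X$ from noiseless Gaussian measurements by minimizing $f$ [20].

**Theorem 5.1:** Every lifted nuclear norm $f$ satisfies $\sup_{\mathbf X\in\mathcal M}\Delta(f,\mathbf X)\ge\psi/(1152\cdot17^{2K})$. The penalty (IV.6) satisfies $\Delta(f_0,\mathbf X)\le c_1K\psi$ on $\mathcal M$.

*Proof:* The proof of Lemma 4.3 bounds the right side of (III.3), which dominates $\Delta(f_0,\mathbf X)$.

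For the lower bound, let $\Delta$ be the supremum. Since $\operatorname{cone}\partial f(\mathbf X)$ lies in the half-space $\langle\cdot,\mathbf X\rangle\ge0$, we have $\Delta\ge1/2$. By the proofs of Theorems 3.2 and 4.2, it suffices to verify (III.2) with $\eta=(1+2\sqrt\Delta)^2\le12\Delta$.

If $f(\mathbf X)=0$, then $\partial f(\mathbf X)=\mathcal G$, and any sufficiently large weight works. Otherwise set $\lambda_{\mathbf X}=\sqrt\eta|\mathbf X|/f(\mathbf X)$. By Markov's inequality and a union bound, the following both hold with probability at least $1/2$:

- $\langle\mathbf Z,\mathbf X\rangle\le|\mathbf X|$;
- $\mathbf Z$ is within $2\sqrt\Delta$ of $\lambda\mathbf G$, for some $\lambda\ge0$ and $\mathbf G\in\partial f(\mathbf X)$.

On this event $\lambda f(\mathbf X)=\langle\lambda\mathbf G,\mathbf X\rangle\le\sqrt\eta|\mathbf X|$, so $\lambda\mathbf G\in\lambda_{\mathbf X}\mathcal G$. The $1$-Lipschitz function $\operatorname{dist}(\mathbf Z,\lambda_{\mathbf X}\mathcal G)$ therefore has a median at most $2\sqrt\Delta$. By Gaussian concentration, its root mean square is at most $2\sqrt\Delta+1=\sqrt\eta$. ∎

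## VI. Conclusions and Discussion

We determined the best risk that a nuclear norm lifting can achieve for sparse low rank matrices and for tensors of any fixed order. The gap found in [1] for two particular programs belongs to the entire class of liftings, and enlarging the lifted matrix does not close it.

### A. Connection to rank methods

Linear maps from tensors to matrices are also used to prove lower bounds on tensor rank. Efremenko, Garg, Oliveira and Wigderson [21] showed that no such map can certify a rank above $2^Kn^{\lfloor K/2\rfloor}$. Lemma 4.1 can be read as an analytic counterpart of their barrier, with the nuclear norm in place of rank and with sparsity allowed.

### B. Beyond liftings

The unit ball of a lifted nuclear norm is a linear *preimage* of a nuclear norm ball. Linear *images* of such balls include all symmetric polytopes, so they approximate every norm, including those of [9], [10]. Our results separate these two ways of building a penalty, even when size is unlimited.

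Three questions remain open. First, our bounds concern the worst signal in the model, with one weight tuned to that signal. They do not say how much is gained by tuning many weights to it. Second, the argument uses $\mathcal M=-\mathcal M$, so it does not cover positive semidefinite models with conic constraints, such as sparse PCA. Third, the constants in (IV.7) are far apart when $K$ grows, and we have not determined the right dependence on $K$.

## References

[1] S. Oymak, A. Jalali, M. Fazel, B. Hassibi, "Noisy estimation of simultaneously structured models: Limitations of convex relaxation," IEEE CDC, 2013.

[2] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," arXiv:1212.3753.

[3] C. Mu, B. Huang, J. Wright, D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," arXiv:1307.5870.

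[4] M. Kliesch, S. J. Szarek, P. Jung, "Simultaneous structures in convex signal recovery – revisiting the convex combination of norms," arXiv:1904.07893.

[5] M. Fazel, T. K. Pong, D. Sun, P. Tseng, "Hankel matrix rank minimization with applications to system identification and realization," SIAM J. Matrix Anal. Appl., 34, 2013.

[6] E. Grave, G. Obozinski, F. Bach, "Trace Lasso: a trace norm regularization for correlated designs," NIPS, 2011.

[7] E. Richard, F. Bach, J.-P. Vert, "Intersecting singularities for multi-structured estimation," ICML, 2013.

[8] D. Yang, Z. Ma, A. Buja, "Rate optimal denoising of simultaneously sparse and low rank matrices," arXiv:1405.0338.

[9] E. Richard, G. Obozinski, J.-P. Vert, "Tight convex relaxations for sparse matrix factorization," arXiv:1407.5158.

[10] A. D. McRae, J. Romberg, M. A. Davenport, "Optimal convex lifted sparse phase retrieval and PCA with an atomic matrix norm regularizer," arXiv:2111.04652.

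[11] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

[12] S. Oymak, B. Hassibi, "Sharp MSE bounds for proximal denoising," arXiv:1305.2714.

[13] F. Lust-Piquard, G. Pisier, "Non commutative Khintchine and Paley inequalities," Ark. Mat., 29, 1991.

[14] U. Haagerup, G. Pisier, "Bounded linear operators between C\*-algebras," Duke Math. J., 71, 1993.

[15] G. Pisier, É. Ricard, "The non-commutative Khintchine inequalities for 0 < p < 1," J. Inst. Math. Jussieu, 16, 2017.

[16] M. Junge, "Operator spaces and Araki–Woods factors: a quantum probabilistic approach," Int. Math. Res. Papers, 2006.

[17] M. Junge, Q. Xu, "Noncommutative Burkholder/Rosenthal inequalities II: Applications," Israel J. Math., 167, 2008.

[18] U. Haagerup, M. Musat, "On the best constants in noncommutative Khintchine-type inequalities," J. Funct. Anal., 250, 2007.

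[19] R. Latała, "Some estimates of norms of random matrices," Proc. Amer. Math. Soc., 133, 2005.

[20] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," Inf. Inference, 3, 2014.

[21] K. Efremenko, A. Garg, R. Oliveira, A. Wigderson, "Barriers for rank methods in arithmetic complexity," ITCS, 2018.
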